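# Worst-Case Rates for Estimating a Saddle Point from Stochastic Extra-Gradient: The Exponents 1/2, 1/3 and 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roy and Ma proved a central limit theorem for the averaged Stochastic Extra-Gradient (SEG) method. Their assumptions make the Jacobian $Q$ at the saddle point Hurwitz. We ask what remains when $Q$ is only invertible. We consider same-sample SEG with one step size per iteration, smooth convex-concave objectives with a given $Q$, and martingale-difference noise of bounded variance. We optimize the worst-case error after $n$ iterations over all step-size rules and all estimators computed from the run. The optimal error has order $n^{-1/2}$ if $Q$ is Hurwitz, $n^{-1/3}$ if $Q$ is skew-symmetric in dimension above two, and $n^{-1/4}$ if $Q$ is neither Hurwitz nor skew-symmetric. In the remaining planar case its order lies between $\sqrt{\log n/n}$ and $\log n/\sqrt n$. Thus a uniform root-$n$ rate holds exactly when $Q$ is Hurwitz. The non-Hurwitz lower bounds use state-dependent noise. In the $n^{-1/4}$ case we also give two lower bounds with i.i.d. noise: one for weighted averages under small deterministic step sizes, and one for a single objective, along a subsequence, under small square-summable step sizes.

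## 1 Introduction

Averaging the iterates of a stochastic gradient method gives an asymptotically normal estimator with the parametric rate (Polyak and Juditsky, 1992). Roy and Ma (2023) carried this result over to the saddle point problem

$$
\min_{\theta\in\mathbb R^{d_\theta}}\ \max_{\mu\in\mathbb R^{d_\mu}} f(\theta,\mu),
$$

solved by SEG. They assume that $f$ is convex-concave, that it is strongly so near the saddle point $z^*$, and that the Jacobian $Q$ of $(\nabla_\theta f,-\nabla_\mu f)$ at $z^*$ is *Hurwitz*. This means that all eigenvalues of $Q$ have positive real part.

The Hurwitz condition excludes undamped rotation, which is the main reason for using extra-gradient steps. It is also stronger than the natural statistical condition, which is invertibility of $Q$. For linear problems, a suitable step size gives the rate $n^{-1/2}$ even with imaginary eigenvalues (Mou et al., 2020). This suggests the following question.

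> If $Q$ is invertible but not Hurwitz, can better step sizes, or a better use of the iterates, give SEG the root-$n$ rate? If not, what is the best rate?

In the worst case over objectives with the given $Q$, the first answer is no for every such $Q$. The best exponent depends only on the dimension and on whether $Q$ is skew-symmetric.

**Novelties.** The obstruction is a lack of information in the run. We construct two objectives that have different saddle points and agree outside a thin cylinder, and we show that SEG never enters the cylinder. Convexity-concavity forces such a hidden change to create friction outside the cylinder, which draws the iterates inward. The exponents come from the least friction that a displacement $\delta$ of the saddle point requires. It has order $\delta^2$ if $Q$ has a damped direction, and order $\delta^{3/2}$ if $Q$ is skew-symmetric in dimension above two.

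As a result, curvature can hurt. The worst-case rate is $n^{-1/3}$ for objectives with quadratic part $\theta_1\mu_1+\theta_2\mu_2$, and $n^{-1/4}$ for those with quadratic part $\theta_1\mu_1+\theta_2\mu_2+\theta_2^2$.

Our **main contributions**, all for same-sample SEG with one step size per iteration, are as follows.

1. Under martingale-difference noise of bounded variance, we find the optimal worst-case exponent for every invertible $Q$ (Theorem 5.1). The lower bounds allow adaptive step sizes of any sign and magnitude, and arbitrary estimators. The bounds match up to constants, except for a factor $\sqrt{\log n}$ when $Q$ is a $2\times2$ skew-symmetric matrix.
2. If $Q$ is neither Hurwitz nor skew-symmetric, the lower bound $n^{-1/4}$ persists under i.i.d. Gaussian noise of rank two. It holds for all small deterministic step sizes and all deterministic averaging weights of bounded $\ell_1$ norm (Theorem 6.1).
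3. For the same $Q$, take the step sizes $\eta k^{-a}$ of Roy and Ma, with $\eta$ small and $1/2<a<1$. Then the optimal exponent is $(1-a)/2$. The lower bound holds along a subsequence for a single $C^\infty$ objective, which may depend on the estimator, under any centered i.i.d. additive noise of variance at most one (Theorem 6.2).

## 2 Related Work

**Convergence in expectation.** Extra-gradient is due to Korpelevich (1976), and its same-sample version was studied by Mishchenko et al. (2020). Bounds on the gap function of the average go back to Nemirovski (2004) and Juditsky et al. (2011). Yoon and Loizou (2026) prove such bounds for same-sample SEG on unbounded domains. Our upper bounds $n^{-1/3}$ and $n^{-1/4}$ combine this known argument with a short growth estimate for the gap. The main new work is in the lower bounds.

**Inference without the Hurwitz condition.** The closest result is that of Mou et al. (2020). They obtain a mean-square bound of order $1/n$ for averaged linear stochastic approximation with a diagonalizable matrix whose eigenvalues have nonnegative real parts. We show that the analogue for SEG fails for nonlinear objectives.

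Hsieh et al. (2020) use two step sizes and independent samples. Under an invertible Jacobian they obtain a local last-iterate mean-square rate $n^{-1/3}$. Zhuang et al. (2026) prove last-iterate central limit theorems for that method on bilinear problems.

**Other relevant literature.** Hsieh et al. (2020) show that noise keeps the last iterate of independent-sample SEG away from the solution of a bilinear game. Chae et al. (2024) and Yoon and Loizou (2026) make same-sample SEG diverge with multiplicative noise. Lemma A.6 uses the same outward effect of noise. Those results concern the iterates or their averages, and do not bound the error of other estimators.

Hiding a change of the objective from an algorithm is a classical idea (Nemirovski and Yudin, 1983). The use of random signs to obtain one hard instance follows the literature on individual lower bounds (Antos and Lugosi, 1998). Lemma A.3 is a quantitative form of the ODE method (Benaïm, 1999).

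## 3 Motivating Example

This section is informal. Let $(x_1,s)$ be the minimizing variables, let $x_2$ be the maximizing variable, and put $f_0=x_1x_2+s^2/2$. The Jacobian has eigenvalues $\pm i$ and $1$, so $x=(x_1,x_2)$ rotates while $s$ decays. Near the origin, add a small multiple of

$$
\pm\kappa s\,\varphi(x)+(\kappa^2+s^2)\,[b(x_1)-b(x_2)].
$$

Here $\varphi$ is a narrow bump that equals one near $0$, and $b$ is convex and vanishes near $0$. The first term moves the saddle point by order $\kappa$. Since $2|\kappa s|\le\kappa^2+s^2$, the second term can restore convexity-concavity.

On the plane $s=0$, away from the bump, the sign $\pm$ is invisible. The only trace of the change is a friction of order $\kappa^2$. In a step of size $\eta$, friction moves the iterate inward by about $\eta\kappa^2$, while noise moves it outward by about $\eta^2$. For every $\eta$, the net progress is at most of order $\kappa^4$. So $n$ steps do not reach the bump when $\kappa\approx n^{-1/4}$.

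## 4 Assumptions and Notations

Let $z=(\theta,\mu)\in\mathbb R^d$ and $H=(\nabla_\theta f,-\nabla_\mu f)$. Fix an **invertible** matrix

$$
Q=\begin{pmatrix}A&B\\-B^\top&D\end{pmatrix},\qquad A\succeq0,\quad D\succeq0,
$$

and put $L=\|Q\|+1$. Unless stated otherwise, the positive constants $c,C$ and those in $\asymp$ depend only on $Q$.

A *problem* consists of an objective $f$, a starting point $z_0$, an oracle $H(z,w)$, and a rule for drawing the sample $w_k$ given the past. It must satisfy the next two assumptions, in which $\mathcal F_k$ is the history up to iteration $k$.

**Assumption 4.1.** The function $f$ is $C^2$ and convex-concave, and $H$ is $L$-Lipschitz. There is a point $z^*$ with $\|z_0-z^*\|\le1$ such that

$$
\|H(z)-Q(z-z^*)\|\le\|z-z^*\|^2\quad\text{for all }z.
$$

**Assumption 4.2.** Each $H(\cdot,w)$ is $L$-Lipschitz. The noise $\xi_k=H(z_{k-1},w_k)-H(z_{k-1})$ satisfies $\mathbb E[\xi_k\mid\mathcal F_{k-1}]=0$ and $\mathbb E[\|\xi_k\|^2\mid\mathcal F_{k-1}]\le1$.

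The noise is called *additive* if $H(z,w)=H(z)+w$.

**Remark 1.** Assumption 4.1 is a normalized form of the first assumption of Roy and Ma, without the Hurwitz condition and local strong convexity-concavity. For Lipschitz $H$, their local remainder bound implies a global one with another constant. Their Lipschitz and variance conditions are weaker than Assumption 4.2, which matters only for our upper bounds.

## 5 Martingale-difference Noise

**Algorithm 1 (SEG).** For $k=1,\dots,n$, draw $w_k$ and set

$$
z_{k-1/2}=z_{k-1}-\eta_kH(z_{k-1},w_k),\qquad z_k=z_{k-1}-\eta_kH(z_{k-1/2},w_k).
$$

The points $z_{k-1}$ and $z_{k-1/2}$ are the *queries*. The *transcript* consists of $z_0$ and the oracle's answers. We write $\bar z_n=n^{-1}\sum_{k=0}^{n-1}z_k$.

A *procedure* chooses each $\eta_k\in\mathbb R$ as a measurable function of the transcript so far, including $H(z_{k-1},w_k)$. It then outputs an *estimator* $\hat z_n$, which is any measurable function of the transcript. A procedure may depend on $n$ and $Q$. Define

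$$
\mathcal R_n(Q)=\inf\big\{\varepsilon:\ \text{some procedure has }\mathbb P(\|\hat z_n-z^*\|>\varepsilon)\le\tfrac14\text{ on every problem}\big\}.
$$

**Theorem 5.1.** *For $n\ge2$ the following hold.*

- *(a) If $Q$ is Hurwitz, then $\mathcal R_n(Q)\asymp n^{-1/2}$.*
- *(b) If $Q$ is skew-symmetric and $d=2$, then $c\sqrt{\log n/n}\le\mathcal R_n(Q)\le C\log n/\sqrt n$.*
- *(c) If $Q$ is skew-symmetric and $d>2$, then $\mathcal R_n(Q)\asymp n^{-1/3}$.*
- *(d) If $Q$ is neither Hurwitz nor skew-symmetric, then $\mathcal R_n(Q)\asymp n^{-1/4}$.*

The lower bounds in (b)–(d) use bounded, additive, state-dependent noise. The objectives are $C^\infty$, with second and third derivatives bounded uniformly in $n$. In (d), each derivative of order at least two is bounded uniformly in $n$, so further smoothness does not help.

In (a), (c) and (d), the plain average with $\eta_k\equiv n^{-1/2}$ is optimal, by the next result and Markov's inequality.

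**Proposition 5.2.** *Let $\eta_1\ge\dots\ge\eta_n>0$ be deterministic, with $\sum_k\eta_k^2\le1$. On every problem,*

$$
\mathbb E\|\bar z_n-z^*\|\le C(n\eta_n)^{-1/2}.
$$

*If $Q$ is skew-symmetric, the bound improves to $C(n\eta_n)^{-2/3}$. If $Q$ is Hurwitz and $\eta_k\equiv n^{-1/2}$, it improves to $Cn^{-1/2}$.*

**Proof sketch.** The expected gap of $\bar z_n$ is $O(1/(n\eta_n))$. Near $z^*$, the gap grows at least like $\|z-z^*\|^2$, and at least like $\|z-z^*\|^{3/2}$ when $Q$ is skew-symmetric. In the Hurwitz case, monotonicity extends the contraction near $z^*$ to a global drift. In case (b), we decrease the steps geometrically until the orbit is nearly a circle, and output its center. For the lower bounds, we globalize the example of Section 3 and use noise tangent to the rotation. The proofs are in Appendix A.

## 6 Independent Noise

The hard problems of Theorem 5.1 use state-dependent noise and change with $n$. We now remove the first feature, and then both. Throughout this section, **$Q$ is neither Hurwitz nor skew-symmetric**.

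**Theorem 6.1.** *There is $\bar\eta>0$ such that, for every $W\ge1$, there is $c_W>0$ with the following property. For every $n$ there is a problem with a $C^\infty$ objective and additive i.i.d. Gaussian noise of rank two on which*

$$
\mathbb P\Big(\Big\|\sum_{k=0}^n\alpha_kz_k-z^*\Big\|\ge c_Wn^{-1/4}\Big)\ge0.9
$$

*for all deterministic steps $\eta_k\in[0,\bar\eta]$ and all deterministic real weights with $\sum_k|\alpha_k|\le W$.*

This covers last iterates, tail averages, tapered averages, and extrapolation along the run with bounded coefficients.

A central limit theorem concerns one fixed problem, and so does the next result.

**Theorem 6.2.** *There is $c_*>0$ with the following property. Fix*

- *deterministic steps $\eta_k>0$ with $\sum_k\eta_k^2\le c_*$ and $T_n=\sum_{k\le n}\eta_k\to\infty$;*
- *any law of centered i.i.d. additive noise with $\mathbb E\|w_k\|^2\le1$;*
- *any estimators $\hat z_n$ and any positive numbers $\ell_n\to\infty$.*

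*Then there is a single problem with this noise, whose objective is $C^\infty$ with bounded derivatives of each order at least two, such that*

$$
\limsup_{n\to\infty}\ \mathbb P\big(\|\hat z_n-z^*\|\ge T_n^{-1/2}/\ell_n\big)\ge\tfrac38 .
$$

For $\eta_k=\eta k^{-a}$ with $1/2<a<1$, both $T_n$ and $n\eta_n$ have order $n^{1-a}$. Hence the exponent $(1-a)/2$ of Proposition 5.2 cannot be improved. The problem in Theorem 6.2 satisfies every noise assumption of Roy and Ma's central limit theorem for martingale differences.

**Remark 2.** The slow rates in this section are caused by SEG. With i.i.d. samples, the recursive anchoring method of Chen and Luo (2024) achieves $\mathbb E\|H(\hat z)\|\le\varepsilon$ using $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ oracle calls. By Lemma A.2, its error after $n$ calls is $O(n^{-1/2}\log^{3/2}n)$ in probability.

**Proof sketch.** Under Gaussian noise the iterates do visit the hidden cylinder. A logarithmic Lyapunov function shows that a visit at any given time is unlikely, and this gives Theorem 6.1. For Theorem 6.2 we nest infinitely many cylinders, each hiding one sign. The proofs are in Appendix B.

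## 7 Conclusion and Discussion

For SEG, the Hurwitz condition is necessary and sufficient for a root-$n$ rate that is uniform over problems with a given invertible Jacobian. When it fails and $d>2$, the best exponent is $1/3$ or $1/4$, and plain averaging attains it.

We have not closed the factor $\sqrt{\log n}$ in the planar case. We also do not know whether the lower bounds for skew-symmetric $Q$ have analogues under i.i.d. additive noise. Our results do not cover unequal extrapolation and update steps, growing batches, or restarts.

## Appendix A. Proofs for Section 5

### A.1 Preliminary estimates

In Sections A.1–A.3 we translate so that $z^*=0$. Convexity-concavity makes $H$ monotone. Hence the flow $\Phi_t$ of $\dot z=-H(z)$ is nonexpansive, and it fixes $0$. If $u$ lies on the segment $[0,z]$, the triangle inequality gives

$$
\|\Phi_tz\|\le\|z\|-\|u\|+\|\Phi_tu\|. \tag{1}
$$

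With $\beta_k=H(z_{k-1/2},w_k)-H(z_{k-1},w_k)$, the algorithm reads

$$
z_k=z_{k-1}-\eta_k\big(H(z_{k-1})+\xi_k+\beta_k\big). \tag{2}
$$

For deterministic $\eta_k\in[0,1]$, the assumptions give

$$
\mathbb E\big[\|\beta_k\|^2+\|z_{k-1/2}-z_{k-1}\|^2+\|z_k-z_{k-1}\|^2\mid\mathcal F_{k-1}\big]\le C\eta_k^2(1+\|z_{k-1}\|^2). \tag{3}
$$

**Lemma A.1.** *For deterministic $\eta_k\ge0$ with $\sum\eta_k^2\le1$,*

$$
\sup_k\mathbb E\|z_k\|^2\le C,\qquad\sum_k\eta_k\,\mathbb E\langle H(z_{k-1}),z_{k-1}\rangle\le C.
$$

*Proof.* By (2) and (3),

$$
\mathbb E\|z_k\|^2\le(1+C\eta_k^2)\,\mathbb E\|z_{k-1}\|^2-2\eta_k\mathbb E\langle H(z_{k-1}),z_{k-1}\rangle+C\eta_k^2.
$$

The inner product is nonnegative. Iterating gives the first bound, and summing gives the second. ∎

Let $\operatorname{Gap}(z)=\sup_{\|u\|\le1}\langle H(u),z-u\rangle$.

**Lemma A.2.** *Let $p=2$, or let $p=3$ if $Q$ is skew-symmetric. There is $t_0>0$ such that, for all $z$ and $0<t\le t_0$,*

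$$
\|z\|\le2\operatorname{Gap}(z)/t+Ct^{p-1}.
$$

*Moreover, $\|H(z)\|\ge c\min(1,\|z\|)$.*

*Proof.* For $z\ne0$ take $u=tQ^{-1}z/\|z\|$. If $t_0$ is small, then $\|u\|\le1$, $\|u\|^2\le t/2$, and

$$
\langle H(u),z-u\rangle\ge t\|z\|-\langle Qu,u\rangle-\|u\|^2(\|z\|+\|u\|)\ge t\|z\|/2-Ct^p .
$$

This proves the first claim. By monotonicity, the left side is at most $\|H(z)\|\,\|z-u\|$. Taking $t=c\min(1,\|z\|)$ proves the second. ∎

**Lemma A.3.** *Suppose that steps $k+1,\dots,k+m$ all equal a constant $\eta>0$ with $m\eta^2\le1$. Then*

$$
\mathbb E\big[\|z_{k+m}-\Phi_{m\eta}z_k\|^2\mid\mathcal F_k\big]\le Cm\eta^2+C(m\eta^2)^2\|z_k\|^2 .
$$

*Proof.* Put $u_j=\Phi_{j\eta}z_k$, $d_j=z_{k+j}-u_j$ and $\mathcal D_j=\mathbb E[\|d_j\|^2\mid\mathcal F_k]$. Then

$$
d_{j+1}=d_j-\eta\big(H(z_{k+j})-H(u_j)\big)-\eta\xi_{k+j+1}+b_j .
$$

Here $b_j$ is $-\eta\beta_{k+j+1}$ plus an Euler error of norm at most $L^2\eta^2\|z_k\|$. Use $\|a+b\|^2\le(1+\frac1m)\|a\|^2+(1+m)\|b\|^2$, monotonicity and (3) to get

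$$
\mathcal D_{j+1}\le(1+\tfrac1m)\big[(1+L^2\eta^2)\mathcal D_j+\eta^2\big]+Cm\eta^4(1+\|z_k\|^2+\mathcal D_j).
$$

This is at most $(1+C/m)\mathcal D_j+C\eta^2+Cm\eta^4\|z_k\|^2$. Iterate from $\mathcal D_0=0$. ∎

### A.2 Proof of Proposition 5.2

For $\|u\|\le1$, monotonicity and (2) give

$$
\langle H(u),z_{k-1}-u\rangle\le\frac{\|z_{k-1}-u\|^2-\|z_k-u\|^2+\|z_k-z_{k-1}\|^2}{2\eta_k}-\langle\xi_k+\beta_k,z_{k-1}-u\rangle .
$$

Sum over $k$. With $\eta_0^{-1}=0$, the first two squares contribute at most $\sum_k(\eta_k^{-1}-\eta_{k-1}^{-1})(1+\|z_{k-1}\|)^2$. The terms with $\xi_k$ contribute at most $|\sum_k\langle\xi_k,z_{k-1}\rangle|+\|\sum_k\xi_k\|$. Take the supremum over $u$, and apply (3) and Lemma A.1:

$$
n\,\mathbb E\operatorname{Gap}(\bar z_n)\le C\Big(\eta_n^{-1}+\sum_k\eta_k+\sqrt n\Big)\le C\eta_n^{-1}.
$$

The last step uses $\sum\eta_k\le\sqrt n\le\eta_n^{-1}$. If $n\eta_n\ge1$, Lemma A.2 with $t=t_0(n\eta_n)^{-1/p}$ gives the first two claims. Otherwise they follow from Lemma A.1.

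Now let $Q$ be Hurwitz and $\eta=n^{-1/2}$. We may assume that $n$ is large. Choose $\tau$ with $\|e^{-tQ}\|\le1/4$ for $t\ge\tau$. Put $m=\lceil\tau/\eta\rceil$, $\rho=1/(4\tau+4)$ and $N(z)=\min(\|z\|,\rho)$.

Duhamel's formula gives $\|\Phi_tu-e^{-tQ}u\|\le t\|u\|^2$. Hence $\|\Phi_{m\eta}u\|\le\|u\|/2$ for $\|u\|\le\rho$. By (1), $\|\Phi_{m\eta}z\|\le\|z\|-N(z)/2$ for every $z$. Lemma A.3 now yields

$$
\mathbb E[\|z_{k+m}\|^2\mid\mathcal F_k]\le\|z_k\|^2-\tfrac34N(z_k)\|z_k\|+C\sqrt\eta\,\|z_k\|+C\eta(1+\|z_k\|^2).
$$

For large $n$ we have $C\sqrt\eta\|z\|\le\frac14N(z)\|z\|+C'\eta$. Sum over $k\le n-m$, and bound the boundary terms by Lemma A.1. This gives

$$
\sum_{k<n}\mathbb E\big[N(z_k)\|z_k\|\big]\le C(m+n\eta)\le C\sqrt n .
$$

Finally, $\|H(z)-Qz\|\le CN(z)\|z\|$, and (2) gives

$$
Q\bar z_n=\frac{z_0-z_n}{n\eta}-\frac1n\sum_{k=1}^n\big(\xi_k+\beta_k+H(z_{k-1})-Qz_{k-1}\big).
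$$

Each contribution has expected norm at most $Cn^{-1/2}$. ∎

### A.3 The upper bound in Theorem 5.1(b)

Since $\mathcal R_n\le1$, we may assume that $n$ is large.

**The steps.** Let $m=2\lfloor n/(2\log_2n)\rfloor$ and $J=\lfloor\log_2(\sqrt m/\tau)\rfloor$, where the constant $\tau\ge1$ is fixed below. In stage $j=1,\dots,J$, take $m$ steps of size $2^{-j}m^{-1/2}$. Their total length is $t_j=2^{-j}\sqrt m\ge\tau$. Then take $m$ steps of size $1/(Lm)$, and set the remaining steps to zero. Note that $(J+1)m\le n$ and $\sum\eta_k^2\le1$.

Put $v_j=z_{jm}$ and $\Xi_j=\|v_j-\Phi_{t_j}v_{j-1}\|$. Put $P_i=z_{Jm+im/2}$ for $i=0,1,2$. Lemmas A.1 and A.3 give $\mathbb E\,\Xi_j^2\le C4^{-j}$ and $\mathbb E\|P_i-\Phi_{i/(2L)}v_J\|^2\le C/m$. Also $\|v_j\|\le1+\sum_i\Xi_i$. So, with probability at least $3/4$, for all $i$ and $j$,

$$
\|v_j\|\le R,\qquad\Xi_j\le\Lambda2^{-j},\qquad\|P_i-\Phi_{i/(2L)}v_J\|\le Cm^{-1/2}.
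$$

Here $\Lambda=C\sqrt{\log n}\ge1$, and the constant $R$ does not depend on $\tau$. We work on this event.

**Slowly shrinking orbits wind.** For $0<\|z\|\le R$ write $\Phi_tz=e^{l(t)+i\vartheta(t)}$. Then $\dot l\le0$. By Lemma A.2, $4c_0^2\le\dot l^2+\dot\vartheta^2\le L^2$ for some $c_0>0$.

With $u=\Phi_tz$ we have $\dot l=-\langle H(u),u\rangle/\|u\|^2$ and $\|\dot u\|\le L\|u\|$, so $\dot l$ is $C$-Lipschitz in $t$. A Lipschitz function of one sign with a small integral is uniformly small. Hence there is $c_1\in(0,1)$ such that, for $T\ge1$,

$$
\|\Phi_Tz\|\ge(1-c_1)\|z\|\quad\Longrightarrow\quad c_0\le|\dot\vartheta|\le L\ \text{ on }[0,T]. \tag{4}
$$

Set $\tau=1+2\pi/c_0$ and $\delta(u)=\|u\|-\|\Phi_1u\|$. We claim that

$$
\|z\|\le R\ \text{ and }\ \|\Phi_\tau z\|\ge\|u\|\quad\Longrightarrow\quad\|\Phi_\tau z\|\le\|z\|-c_1\delta(u). \tag{5}
$$

If $\|\Phi_\tau z\|<(1-c_1)\|z\|$, this follows from $\delta(u)\le\|z\|$. Otherwise (4) shows that $u\in[0,\Phi_tz]$ for some $t\le\tau-1$, and (1) applies.

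**The last orbit is nearly a circle.** Let $\delta_*=\delta(v_J)$, and obtain $u$ by shortening the vector $v_J$ by $\delta_*/4$. Since $\delta$ is $2$-Lipschitz, $\delta(u)\ge\delta_*/2$. Put $h_j=(\|v_j\|-\|u\|)_+$. Repeated use of (5) gives

$$
h_j\le(h_{j-1}-c\delta_*t_j)_++\Lambda2^{-j},\qquad h_0\le1 .
$$

If $c\delta_*\sqrt m\ge2\Lambda$, induction gives $h_j\le\Lambda2^{-j}$, so $\delta_*/4=h_J\le2\tau\Lambda/\sqrt m$. In either case $\delta_*\le C\Lambda/\sqrt m$. Thus $\delta_*$ and all $\|P_i-\Phi_{i/(2L)}v_J\|$ are at most $\varepsilon:=C\log n/\sqrt n$.

**The estimator.** Let $r=\|P_0\|$, so that $|\|P_i\|-r|\le2\varepsilon$. Suppose that $r\ge K\varepsilon$ for a large constant $K$. By (4) with $T=1$, the points $P_i/r$ lie within $2/K$ of three successive points on the unit circle, with angular gaps in $[c_0/(2L),1/2]$. So the matrix with rows $(P_i-P_0)/r$, $i=1,2$, has an inverse of norm at most $C$. In particular $\|P_1-P_0\|\ge cr$. The circumcenter $\hat z$ of the three points solves

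$$
2\langle P_i-P_0,\hat z\rangle=\|P_i\|^2-\|P_0\|^2=O(r\varepsilon),
$$

and hence $\|\hat z\|\le C\varepsilon$.

Output the circumcenter if $\|P_1-P_0\|>(2K+2)\varepsilon$, which forces $r>K\varepsilon$. Otherwise output $P_0$. In that case either $r<K\varepsilon$ or $cr\le(2K+2)\varepsilon$. The error is at most $C\varepsilon$ in all cases. ∎

### A.4 Building blocks for the hard objectives

Suppose that $Q$ is not Hurwitz. Its eigenvalues have nonnegative real parts, so $Qv=i\omega v$ for some $\omega>0$ and $v\ne0$. From $\operatorname{Re}(v^*Qv)=0$ we get $Av_\theta=0$ and $Dv_\mu=0$. The real or imaginary part of $(v_\theta,-iv_\mu)$ then provides unit vectors $e_1,e_2$ with

$$
Ae_1=0,\qquad De_2=0,\qquad Be_2=\omega e_1,\qquad B^\top e_1=\omega e_2 .
$$

Put $x_1=\langle e_1,\theta\rangle$, $x_2=\langle e_2,\mu\rangle$ and $x=x_1+ix_2$. Let $y$ be the component of $z$ orthogonal to this plane. Then $Q$ preserves the $y$-space and acts on $x$ as multiplication by $-i\omega$. Let $f_0$ be the quadratic form whose operator is $Qz$. For any objective, let $G$ denote the $x$-component of $H(z)-Qz$.

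In cases (c) and (d) we fix a unit vector $e\perp e_1$ in the $\theta$-space and put $s=\langle e,\theta\rangle$. In case (c), any such vector will do. In case (d), we may exchange the players so that $A\ne0$, and we choose $Ae=\lambda e$ with $\lambda>0$. Then $f_0-\lambda s^2/2$ is convex-concave.

Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and $0$ outside $(-3,3)$. Put $\chi_r=\chi(\cdot/r)$.

**Lemma A.4.** *Let $0<r\le1/5$ and $\psi\in C_c^\infty(\mathbb R)$. There are $K=K(r,\psi)\ge1$ and $C^\infty$ functions $g_\kappa(x,s)$, $|\kappa|\le1$, with the following properties.*

- *(i) The function $g_\kappa+Ks^2$ is convex in $(x_1,s)$ and concave in $x_2$. Each derivative of $g_\kappa$ of positive order is bounded uniformly in $\kappa$. Those of orders one to three are bounded by $K$.*
- *(ii) For $|x|\le r$ we have $g_\kappa=\kappa\psi(s)$. The support of $g_\kappa-g_{-\kappa}$ lies in $\{|x|<5r\}$.*
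- *(iii) For $|x|\le1$ we have $|\nabla_xg_\kappa|\le K(\kappa^2+\psi(s)^2)$. Everywhere, $|\partial_sg_\kappa|\le K|\psi(s)|+|\kappa|\,\|\psi'\|_\infty\mathbf 1\{|x|<5r\}$.*

*Proof.* Constants in this proof may depend on $r$ and $\psi$. Put $M(s)=\kappa^2+\psi(s)^2$ and $\bar M=1+\|\psi\|_\infty^2$. Choose two even $C^\infty$ functions as follows.

- The function $b$ is supported in $[-3,3]$ and vanishes on $[-r,r]$. Its second derivative is nondecreasing on $[0,2]$ and is at least $1+\|\chi_r''\|_\infty$ on $[2r,2]$.
- The function $\tilde b$ is convex and vanishes on $[-1,1]$. Its second derivative has compact support and is at least $1+\bar M\|b''\|_\infty$ on $[2,3]$.

Define

$$
g_\kappa=M(s)\,[b(x_1)-b(x_2)]+\tilde b(x_1)-\tilde b(x_2)+\kappa\psi(s)\chi_r(x_1)\chi_r(x_2).
$$

The derivative bounds, (ii) and (iii) follow from this formula, since $|\kappa\psi|\le M/2$ and $3\sqrt2<5$.

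We check convexity, writing subscripts for partial derivatives of $g=g_\kappa$. On $[-2,2]$ we have $|\chi_r''|\le b''$ and $|b'|\le2b''$. Also $b''\ge1$ on the support of $\chi_r'$. Hence $b'^2+\chi_r'^2\le Cb''$ on $[-2,2]$. For $|x_1|\le2$ this gives

$$
g_{11}\ge Mb''(x_1)/2,\qquad g_{1s}^2\le CM\,(b'^2+\chi_r'^2)(x_1)\le Cg_{11}.
$$

For $2\le|x_1|\le3$, we have $g_{11}\ge1$ and $g_{1s}$ is bounded. For $|x_1|\ge3$, we have $g_{11}\ge0$ and $g_{1s}=0$. So $g_{11}\ge0$ and $g_{1s}^2\le Cg_{11}$ everywhere. Since $g_{ss}$ is bounded, $g+Ks^2$ is convex in $(x_1,s)$ for large $K$. The estimate for $g_{11}$ applies equally to $-g_{22}$. ∎

**Lemma A.5.** *For $r>0$ there are $C^\infty$ functions $h_\pm(x_1,x_2,u)$, convex in $(x_1,u)$ and concave in $x_2$, with bounded derivatives of orders one to three. They equal $\pm u$ on the ball of radius $r$. The support of $h_+-h_-$ lies in the open ball of radius $5r$, and $\partial_uh_\pm(x,0)=0$ for $|x|\ge5r$.*

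*Proof.* Let $a_0$ be smooth and zero on $[0,r]$, with $a_0''$ positive on $(r,4r)$ and zero elsewhere. On $\mathbb R^2$, the function $a(v)=a_0(|v|)$ is convex, and it has positive definite Hessian for $2r\le|v|\le3r$. Put

$$
h_\pm=K\,[a(x_1,u)-a(x_2,0)]\pm u\,\chi_r(|(x_1,u)|)\,\chi_r(x_2).
$$

The Hessian of the last term in $(x_1,u)$ is bounded and supported in $2r\le|(x_1,u)|\le3r$. Its second derivative in $x_2$ is bounded and supported in $2r\le|x_2|\le3r$. So a large $K$ gives convexity-concavity. The other properties follow from the formula. ∎

### A.5 Keeping SEG outside a cylinder

Put $r_0=\min\{1/9,1/(2\omega)\}$ and $\gamma_0=\omega r_0/12\le1/24$. Start at $y_0=0$ and $|x_0|=r_0$. Use additive noise in the $x$-plane, given by

$$
w_k=\pm\,i\,x_{k-1}/|x_{k-1}|\ \text{ if }0<|x_{k-1}|\le r_0,\qquad w_k=0\ \text{ otherwise}, \tag{6}
$$

with independent fair signs. This noise satisfies Assumption 4.2.

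**Lemma A.6.** *Let $0<\gamma\le\gamma_0$ and $\varrho=(r_0/6)e^{-5n\gamma^2}$. Suppose that, on the set $S=\{y=0,\ |x|\ge\varrho\}$, the $y$-component of $H$ vanishes, $|G|\le\gamma_0$, and $|G|\le\gamma$ whenever $|x|\le1$. Then all queries of the first $n$ iterations lie in $S$, for all signs and all real step sizes.*

*Proof.* We show by induction that $y_k=0$ and $|x_k|\ge(r_0/3)(1-8\gamma^2)^{k/2}$. For $k\le n$ this bound is at least $2\varrho$. We use the inequality

$$
\sqrt{1+a^2}-ba\ge\sqrt{1-b^2}\qquad(a\ge0,\ 0\le b\le1). \tag{7}
$$

Consider one iteration from $x$ with step $\eta$. Write $w=-i\omega\nu x$ with $\nu$ real, and put $q=1+\nu$ and $t=\omega\eta$. As long as the queries lie in $S$, the component $y$ stays zero, and the half step and the full step are

$$
x'=(1+iqt)x-\eta G(x),\qquad x''=(1+iqt-qt^2)x-it\eta G(x)-\eta G(x').
$$

Moreover,

$$
|1+iqt-qt^2|^2=1+(\nu^2-1)t^2+q^2t^4. \tag{8}
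$$

*Case 1: $|x|>r_0$.* Here $\nu=0$ and $|\eta|\gamma_0=|t|r_0/12$. So

$$
|x'|\ge r_0\big(\sqrt{1+t^2}-|t|/12\big)\ge r_0/2,
$$

and the half step lies in $S$. The right side of (8) is $1-t^2+t^4\ge(1+t^2)^2/4$. Therefore

$$
|x''|\ge r_0\Big(\frac{1+t^2}2-\frac{|t|+t^2}{12}\Big)\ge\frac{r_0}3 .
$$

*Case 2: $|x|\le r_0$.* Here $|\nu|=1/(\omega|x|)\ge2$, so $|\nu|/2\le|q|\le3|\nu|/2$. Put $v=|t\nu|=|\eta|/|x|$ and $u=v(1+|t|)$. By (7),

$$
\tfrac12\le\sqrt{1+v^2/4}-\gamma_0v\le|x'|/|x|\le1+2v ,
$$

so the half step lies in $S$. The right side of (8) is at least $1+v^2(1+t^2)/4\ge1+u^2/8$.

If $u>4$, then $|x''|/|x|\ge u(8^{-1/2}-\gamma_0)>1$. If $u\le4$, then $|x'|\le9r_0\le1$, so $|G|\le\gamma$ at both queries. By (7),

$$
|x''|/|x|\ge\sqrt{1+u^2/8}-\gamma u\ge\sqrt{1-8\gamma^2}.
$$

This completes the induction. ∎

### A.6 The lower bounds in Theorem 5.1

**Case (a).** Take $H(z,w)=Q(z-z^*)+w$ with i.i.d. $w_k\sim N(0,I/d)$. Let $z_0=0$ and $z^*=\pm cn^{-1/2}v$ for a unit vector $v$. The transcript is a fixed function of $(w_k-Qz^*)_{k\le n}$. The two laws of this sequence have Kullback–Leibler divergence at most $2dc^2\|Q\|^2$. For small $c$, Pinsker's inequality bounds their total variation distance by $1/4$. So for one sign the error is at least $cn^{-1/2}$ with probability at least $3/8$.

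**Cases (b)–(d).** Let $r=r_0/35$ and $\psi(s)=s\chi(s)$. For a small constant $\epsilon>0$, define two objectives as follows.

| Case | $\kappa$ | $f_\pm-f_0$ | $z^*_\pm$ | $\gamma$ |
|---|---|---|---|---|
| (b) | $(\log n/n)^{1/4}$ | $\epsilon\kappa^3h_\pm(0,x_2/\kappa,x_1/\kappa)$ | $\mp\epsilon\kappa^2Q^{-1}e_1$ | $\gamma_0\kappa^2$ |
| (c) | $n^{-1/6}$ | $\epsilon\kappa^3h_\pm(x_1,x_2,s/\kappa)$ | $\mp\epsilon\kappa^2Q^{-1}e$ | $\gamma_0n^{-1/2}$ |
| (d) | $n^{-1/4}$ | $\epsilon g_{\pm\kappa}(x,s)$ | $\mp\epsilon\kappa Q^{-1}e$ | $\gamma_0n^{-1/2}$ |

The objectives are convex-concave, provided that $\epsilon K\le\lambda/2$ in case (d). The second and third derivatives of $f_\pm-f_0$ are at most $C\epsilon$. For small $\epsilon$, the perturbation is linear near $z_\pm^*$, and $H(z)=Q(z-z^*_\pm)$ there. Thus Assumption 4.1 holds for the starting point of Section A.5.

In cases (c) and (d) we have $\varrho=(r_0/6)e^{-5\gamma_0^2}\ge r_0/7=5r$. In case (b), $\log n\le\sqrt n$ gives

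$$
\varrho=(r_0/6)\,n^{-5\gamma_0^2}\ge(r_0/6)\,n^{-1/8}\ge5r\kappa .
$$

So in each case the operators of $f_+$ and $f_-$ agree on $S$. Their $y$-components vanish on $S$, by Lemma A.5 in case (c) and by Lemma A.4(iii) in case (d). On $S$ we have $|G|\le C\epsilon\kappa^2$ in case (b) and $|G|\le C\epsilon\kappa^3$ in case (c). In case (d) we have $|G|\le\epsilon K$ on $S$, and $|G|\le\epsilon K\kappa^2$ if also $|x|\le1$.

Hence, for small $\epsilon$, Lemma A.6 applies with the listed $\gamma$. If we use the same signs in (6), the two problems produce identical transcripts. On one of them, the error is therefore at least $\|z_+^*\|$ with probability at least $1/2$. In the three cases, $\|z^*_+\|$ has order $\sqrt{\log n/n}$, $n^{-1/3}$ and $n^{-1/4}$. ∎

## Appendix B. Proofs for Section 6

We keep the notation of Section A.4 for case (d).

### B.1 Proof of Theorem 6.1

Let $0<\rho\le1/100$, $r=\rho^2$, $\psi(s)=s\chi(s)$ and $\kappa=n^{-1/4}$. Take $f=f_0+\epsilon g_\kappa$, $y_0=0$ and $|x_0|=1/2$. The noise is $N(0,I_2/2)$ in the $x$-plane.

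We first choose $\bar\eta$ in terms of $Q$, then $\rho$ in terms of $Q$ and $W$, and finally $\epsilon$ small in terms of $Q$ and $\rho$. The constants $c,C$ do not depend on $\rho$ or $\epsilon$. As in Section A.6, Assumption 4.1 holds with $z^*=-\epsilon\kappa Q^{-1}e$.

Let $I_k$ be the indicator that $|x_{k-1}|<5r$ or $|x_{k-1/2}|<5r$.

**Bound on $y_k$.** Let $E$ be the span of $e,Qe,Q^2e,\dots$. An eigenvector $v$ of $Q$ with an imaginary eigenvalue is annihilated by $Q+Q^\top$. It is therefore an eigenvector of $Q^\top$ that is orthogonal to $e$, so it is orthogonal to $E$. Hence $Q$ is Hurwitz on $E$.

By Lyapunov's theorem, $E$ has a norm $\|\cdot\|_*$ with $\|I-\eta Q+\eta^2Q^2\|_*\le1-2c\eta$ for $0\le\eta\le\bar\eta$. Let $\phi_k$ be the value of $\epsilon\,\partial_sg_\kappa$ at $z_k$. Then $y_k\in E$ and

$$
y_k=(I-\eta_kQ+\eta_k^2Q^2)y_{k-1}+\eta_k^2\phi_{k-1}Qe-\eta_k\phi_{k-1/2}\,e .
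$$

If $\epsilon K\le1$, Lemma A.4(iii) gives

$$
\|y_{k-1/2}\|\le C\|y_{k-1}\|+C\epsilon\kappa I_k,\qquad|\phi_{k-1}|+|\phi_{k-1/2}|\le C\epsilon K\|y_{k-1}\|+C\epsilon\kappa I_k .
$$

For small $\epsilon K$ we obtain $\|y_k\|_*\le(1-c\eta_k)\|y_{k-1}\|_*+C\epsilon\kappa\eta_kI_k$. Consequently $\|y\|\le C\epsilon\kappa\le\kappa$ at every query, and

$$
\mathbb E\|y_k\|\le C\epsilon\kappa\max_{j\le n}\mathbb EI_j . \tag{9}
$$

By Lemma A.4, $|G|\le\epsilon K$ at every query, and $|G|\le2\epsilon Kn^{-1/2}$ at queries with $|x|\le1$.

**A Lyapunov function.** Put

$$
u=|x|^2+\rho^2,\qquad U=1-\log u-\sqrt u,\qquad V=\chi(12|x|)\,U .
$$

In the plane, $\Delta\log u\ge0$ and $\Delta\sqrt u\ge u^{-1/2}$. Since $\log(1/u)\le u^{-1/2}$, we get $\Delta U\le1-U$. Where the cutoff varies, $U$ and its first two derivatives are bounded uniformly in $\rho$. Thus $V$ is radial, nonnegative and supported in $|x|\le1/4$, and

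$$
\Delta V\le C-V,\qquad|x\cdot\nabla V|\le C,\qquad V\ge\log(1/\rho)\ \text{ on }\{|x|\le\rho\}. \tag{10}
$$

Write $\eta=\eta_k$, $t=\omega\eta$ and $h=\eta^2(1+t^2)/4$. If $G$ were zero, the next iterate would be

$$
x^\circ=(1+it-t^2)x_{k-1}-\eta(1+it)w_k .
$$

The multiplier has modulus in $[1-t^2,1]$, so by (10) it changes $V$ by at most $Ct^2$. The noise applies the heat semigroup $e^{h\Delta}$, and (10) gives $e^{h\Delta}V\le e^{-h}V+Ch$. Hence

$$
\mathbb E[V(x^\circ)\mid\mathcal F_{k-1}]\le e^{-h}V(x_{k-1})+Ch .
$$

Next, $|x_k-x^\circ|\le\eta(|G(z_{k-1})|+|G(z_{k-1/2})|)$. Choose $\epsilon$ with $\epsilon K\operatorname{Lip}(V)\le1$. Then $|V(x_k)-V(x^\circ)|\le2\eta$ always.

Outside an event of probability at most $100\eta^2$, we have $\eta|w_k|\le1/10$. For small $\bar\eta$, the points $x_{k-1/2}$, $x_k$ and $x^\circ$ then lie within $(|x_{k-1}|+2)/10$ of $x_{k-1}$. There are two possibilities.

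- If $|x_{k-1}|>0.7$, then $V(x_k)=V(x^\circ)=0$.
- If $|x_{k-1}|\le0.7$, then both queries have $|x|\le1$, so $|V(x_k)-V(x^\circ)|\le4\eta n^{-1/2}\le4\eta^2+1/n$.

Altogether,

$$
\mathbb EV(x_k)\le e^{-h}\,\mathbb EV(x_{k-1})+C(1-e^{-h})+1/n .
$$

Since $V(x_0)=0$, we get $\mathbb EV(x_k)\le C+1$ for $k\le n$. Therefore $\mathbb P(|x_k|\le\rho)\le C/\log(1/\rho)$.

**Conclusion.** Suppose that $|x_{k-1}|>\rho$. Given $\mathcal F_{k-1}$, the point $x_{k-1/2}$ is an isotropic Gaussian, possibly of variance zero. For small $\epsilon$, its mean has modulus at least $\rho/2$. The disc of radius $5r$ is then at distance at least $\rho/4$ from the mean. At that distance the density is at most $C/\rho^2$, whatever the variance. So the disc has probability at most $C\rho^2$.

It follows that $\mathbb EI_k\le C/\log(1/\rho)$. By (9),

$$
\mathbb E\Big\|\sum_k\alpha_ky_k\Big\|\le\frac{CW\epsilon\kappa}{\log(1/\rho)} .
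$$

The point $z^*$ lies in the $y$-space and has norm at least $\epsilon\kappa/\|Q\|$. For small $\rho$, Markov's inequality gives the theorem with $c_W=\epsilon/(2\|Q\|)$. ∎

### B.2 Proof of Theorem 6.2

Let $r=1/30$, $R_j=r^{j-1}$ and $n_0=0$. Start at $y_0=0$ and $|x_0|=1/2$. We construct one objective for each sign sequence $\sigma\in\{\pm1\}^{\mathbb N}$. The constant $c_*\le\min(1,\lambda/4)$ is fixed below.

**Construction.** Suppose that $\epsilon_i$, $\kappa_i$ and $n_i$ have been chosen for $i<j$. The numbers

$$
\zeta_j(\sigma)=-\langle e,Q^{-1}e\rangle\sum_{i<j}\sigma_i\epsilon_i\kappa_i
$$

take finitely many values. Choose $\delta_j\in(0,1/2]$ so that distinct values are at least $6\delta_j$ apart. Put

$$
\psi_j(s)=\sum_\zeta(s-\zeta)\,\chi\big((s-\zeta)/\delta_j\big),
$$

where the sum is over the distinct values. For every $\sigma$ we have $|\psi_j(s)|\le|s-\zeta_j(\sigma)|$. Moreover, $\psi_j(s)=s-\zeta_j(\sigma)$ within distance $2\delta_j$ of $\zeta_j(\sigma)$.

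Let $g^{(j)}_\kappa$ and $K_j$ be given by Lemma A.4 for $(r,\psi_j)$. Choose $\epsilon_j>0$ so small that the following hold.

1. $\epsilon_jK_j\le c_*2^{-j}R_j^2$.
2. For all $|\kappa|\le1$, the derivatives of orders $1,\dots,j+2$ of $\epsilon_jg_\kappa^{(j)}(x/R_j,s)$ have norm at most $c_*2^{-j}$.
3. $\epsilon_j\|Q^{-1}\|\le2^{-j}\delta_i$ for $i\le j$.
4. $\epsilon_j(\|Q^{-1}\|+K_j/R_j)\le2^{-j}\epsilon_i\kappa_i^2$ for $i<j$.

Then choose $n_j>n_{j-1}$ so large that

$$
T_{n_j}\ge1,\qquad\ell_{n_j}\ge\|Q\|/\epsilon_j,\qquad\sum_{k>n_j}\eta_k^2\le c_*2^{-j}R_{j+1}^2,
$$

and put $\kappa_j=T_{n_j}^{-1/2}$. None of these choices depends on $\sigma$. Define

$$
f_\sigma=f_0+\sum_j\epsilon_j\,g^{(j)}_{\sigma_j\kappa_j}(x/R_j,s),\qquad z^*_\sigma=-Q^{-1}e\sum_j\sigma_j\epsilon_j\kappa_j .
$$

**Properties of $f_\sigma$.** By condition 2, the series of derivatives of each positive order converges uniformly. The series itself converges at the origin. Hence $f_\sigma$ has the stated smoothness.

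Let $s^*$ be the $s$-coordinate of $z_\sigma^*$. Conditions 3 and 4 give

$$
\|z^*_\sigma\|\le\tfrac12,\qquad|s^*-\zeta_j(\sigma)|\le\min(\delta_j,C\kappa_j).
$$

So, at $z^*_\sigma$, the $j$th term has gradient $\sigma_j\epsilon_j\kappa_je$ and zero Hessian. Thus $H(z^*_\sigma)=0$, and the Jacobian there is $Q$.

By condition 1, $f_\sigma-\lambda s^2/4$ is convex-concave. Together with condition 2, this proves Assumption 4.1. It also gives $\langle H(z),z-z^*_\sigma\rangle\ge\frac\lambda2(s-s^*)^2$. Lemma A.1 therefore yields

$$
\sum_k\eta_k\,\mathbb E(s_{k-1}-s^*)^2\le C. \tag{11}
$$

For $|x|\le R_j$, the terms with $i<j$ do not depend on $x$. Bound the $j$th term by Lemma A.4(iii), and the later terms by condition 4. This gives

$$
|G|\le C\epsilon_jK_jR_j^{-1}\big(\kappa_j^2+(s-s^*)^2\big)\qquad\text{for }|x|\le R_j. \tag{12}
$$

**The $j$th cylinder is avoided until time $n_j$.** Let $V_j(x)=\chi(6|x|/R_j)$. This function equals $1$ for $|x|\le R_j/3$ and $0$ for $|x|\ge R_j/2$. Its gradient is orthogonal to the rotation $-i\omega x$. By Taylor's formula, (2), (3) and (12), the drift $\mathbb E[V_j(x_k)\mid\mathcal F_{k-1}]-V_j(x_{k-1})$ is at most

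$$
CR_j^{-2}\Big[\epsilon_jK_j\eta_k\big(\kappa_j^2+(s_{k-1}-s^*)^2\big)+\eta_k^2\big(1+\|z_{k-1}-z^*_\sigma\|^2\big)\Big].
$$

Sum these nonnegative bounds over $n_{j-1}<k\le n_j$. By (11), Lemma A.1 and our choices, the expected sum is at most $Cc_*2^{-j}$. Optional stopping gives

$$
\mathbb P\Big(|x_{n_{j-1}}|\ge R_j/2,\ \min_{n_{j-1}<k\le n_j}|x_k|\le R_j/3\Big)\le Cc_*2^{-j}.
$$

By (3) and Chebyshev's inequality, the event that $|x_{k-1/2}-x_{k-1}|>R_j/6$ for some $k>n_{j-1}$ also has probability at most $Cc_*2^{-j}$.

Fix $c_*$ so small that all these probabilities, summed over $j$, total at most $1/4$. Recall that $|x_0|=R_1/2$ and $R_j/3\ge R_{j+1}/2$. By induction on $j$, the following holds with probability at least $3/4$: for every $j$, all queries up to iteration $n_j$ satisfy $|x|\ge R_j/6=5rR_j$.

**Conclusion.** Let

$$
p_j(\sigma)=\mathbb P_\sigma\big(\|\hat z_{n_j}-z^*_\sigma\|\ge\epsilon_j\kappa_j/\|Q\|\big),
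$$

and let $\sigma'$ be $\sigma$ with its $j$th sign reversed. The operators of $f_\sigma$ and $f_{\sigma'}$ agree on $\{|x|\ge5rR_j\}$. Under common noise, their transcripts up to iteration $n_j$ therefore agree with probability at least $3/4$. Their saddle points are at least $2\epsilon_j\kappa_j/\|Q\|$ apart. Hence $p_j(\sigma)+p_j(\sigma')\ge3/4$.

For independent fair signs, this gives $\mathbb E_\sigma p_j(\sigma)\ge3/8$. By the reverse Fatou lemma, some $\sigma$ satisfies $\limsup_jp_j(\sigma)\ge3/8$. Since $\epsilon_j\kappa_j/\|Q\|\ge T_{n_j}^{-1/2}/\ell_{n_j}$, the objective $f_\sigma$ proves the theorem. ∎
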